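# Adaptive Linear Information for Systems of Equations Satisfying a Lipschitz Condition

Claude

*Autonomous unpublished manuscript*

AMS Subject classifications (2020): Primary 65H10; Secondary 65Y20, 68Q17.

Key words and phrases: adaption, complexity, information operator, Lipschitz condition, systems of nonlinear equations.

## Abstract.

Let $g:[0,1]^m\to\mathbb R^p$ have a zero and satisfy a Lipschitz condition with constant $K$ from the maximum norm to the Euclidean norm. We ask how many real linear functionals of $g$ a deterministic algorithm needs, in the worst case, to find a point with Euclidean residual at most $\varepsilon$. We assume $\varepsilon\le K/(40m^2)$.

Adaptive evaluations of the components require about $p(K/2\varepsilon)^m$ measurements, and so do arbitrary nonadaptive functionals. We prove that
$$e^{O(m^{3/4})}\left[(K/2\varepsilon)^m+p\,(K/\pi\varepsilon)^m\right]$$
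adaptive linear functionals suffice. For $\log p\le m^{7/4}$ this is sharp up to a factor $e^{O(m^{3/4})}$. Up to such a factor, $(\pi/2)^m$ equations therefore need no more information than one, and the base $\pi/2$ cannot be increased. We also prove a lower bound for the maximum norm on $\mathbb R^p$. It shows that for $p\le e^{O(m)}$ the saving in that norm is at most polynomial in $m$ and $\log(K/\varepsilon)$.

## 0. Introduction.

Let $B=[0,1]^m$ and consider a system of $p$ equations

$$g(x)=0,\qquad g:B\to\mathbb R^p. \tag{0.1}$$

We know that the system has a solution and that $g$ has Lipschitz constant $K$. We want a point $x^*$ which meets the residual criterion

$$|g(x^*)|\le\varepsilon. \tag{0.2}$$

For one equation this problem was solved by Sukharev [12] when $m=1$ and by Sikorski [10] for all $m$; see also [11]. About $(K/2\varepsilon)^m$ function values on a fixed grid suffice. Sikorski proved that essentially nothing is gained by adaption or by arbitrary linear functionals.

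A system is reduced in [10, Remark 1.1] to the single equation $|g(x)|=0$. The reduction is stated there for the maximum norm, and it works for any norm. It settles the problem if the whole vector $g(x)$ costs one unit. But one value of $|g|$ is computed from $p$ real numbers, and it is not a linear functional of $g$. If real linear functionals are counted, as they are for one equation, the bounds of [10] differ by a factor $p$. This leads to our question.

*Does a system of $p$ equations need $p$ times as much information as one equation?*

We answer it for the Euclidean norm on $\mathbb R^p$, that is, for the least squares residual, and for $\varepsilon\le K/(40m^2)$. Up to an absolute constant, the answer is yes for adaptive evaluations of components and for arbitrary nonadaptive functionals. It is no when adaption and general functionals are combined. For $\log p\le m^{7/4}$ the minimal number of functionals is then

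$$\left(\frac K{2\varepsilon}\right)^m+p\left(\frac K{\pi\varepsilon}\right)^m \tag{0.3}$$

up to a factor $e^{O(m^{3/4})}$. To this accuracy the saving over the grid is $\min\{p,(\pi/2)^m\}$. Hence both conclusions of [10] fail for systems, by a factor which can be exponential in $m$. The choice of norm matters. For the maximum norm on $\mathbb R^p$ and $p\le e^{O(m)}$, we show that the grid is optimal within a factor polynomial in $m$ and $\log(K/\varepsilon)$.

The number $\pi$ has a geometric source. One large value $\langle g(x),u\rangle$, with $|u|\le 1$, excludes zeros near $x$. So the full vector $g$ is needed only to learn good directions $u$. While $g$ stays outside the ball of radius $\varepsilon$, its direction needs a distance of at least $\pi\varepsilon/(2K)$ to turn through a right angle. This observation gives a tradeoff between the two terms of (0.3), see Remark 4.1. The main work is to attain both terms at once.

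Large gains from adaption are known in other settings. Examples are equations with a sign change [12], systems of initial value problems [6], and recovery from continuous nonlinear measurements [7]. We know of no earlier bound for the present problem which improves on the two that follow from [10]. From that paper we take the exclusion of cubes and the use of tent functions in the kernel of the information. Section 3 adapts Nash's heat kernel argument [9] and the counting of eigenvalues by a heat trace, as in Li and Yau [8]. Gaussian measures are an established tool for lower bounds against adaptive linear information, see Heinrich [5].

The paper is arranged as follows. Section 1 describes the model. Section 2 treats function values and nonadaptive information. Section 3 contains an approximation lemma, which is used for the algorithm in Section 4. Section 5 proves the lower bounds for general information in both norms. Section 6 collects the results, and Section 7 lists open problems.

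## 1. Definitions and Formulation of the Problem.

We write $\|\cdot\|$ for the maximum norm and $|\cdot|$ for the Euclidean norm. A *cube of radius $t$* is a ball of the maximum norm. The letters $C,c$ denote positive absolute constants whose values may change. Define

$$G=\{g:B\to\mathbb R^p:\ |g(x)-g(y)|\le K\|x-y\|\},\qquad F=\{g\in G:\ g\text{ has a zero}\}. \tag{1.1}$$

An *information operator* of cardinality $n$ is

$$N(g)=[y_1,\dots,y_n],\qquad y_t=L_t(g;y_1,\dots,y_{t-1}), \tag{1.2}$$

where each $L_t(\cdot\,;y_1,\dots,y_{t-1})$ is a real linear functional on the Lipschitz maps $B\to\mathbb R^p$. The dependence on earlier answers is arbitrary. If there is no such dependence, $N$ is *nonadaptive*. An *algorithm* is any map $\varphi:\mathbb R^n\to B$. The pair $(N,\varphi)$ *solves the problem* if $x^*=\varphi(N(g))$ satisfies (0.2) for all $g\in F$.

We study the minimal cardinality of such a pair in four cases:

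- $n(\varepsilon)$, when all operators (1.2) are allowed;
- $n^{\rm non}(\varepsilon)$, for nonadaptive operators;
- $n^{\rm val}(\varepsilon)$, when every functional is a component value $g_j(x)$, with $j$ and $x$ chosen adaptively;
- $n_\infty(\varepsilon)$, when all operators are allowed and the maximum norm replaces $|\cdot|$ in (0.2) and (1.1).

Throughout the paper we assume

$$\lambda:=K/\varepsilon\ge 40m^2. \tag{1.3}$$

Evaluating $g$ on a grid with $\lceil\lambda/2\rceil^m$ points and choosing the smallest residual solves the problem. In the other direction, [10, Theorem 4.1] states that for $p=1$ and an integer $\ell>1$, no algorithm using $\ell^m-2$ adaptive linear functionals guarantees a residual below $K/(2\ell)$. We apply this to maps $(f,0,\dots,0)$, with

$$\ell=\lceil\lambda/2\rceil-1,\qquad \ell^m-1\ge 0.9\,(\lambda/2)^m. \tag{1.4}$$

Thus each of the four cardinalities $n$ satisfies

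$$\tfrac12(\lambda/2)^m\le n\le 2p(\lambda/2)^m. \tag{1.5}$$

Our problem is to locate them in this interval.

We shall often rescale. For $\varepsilon'>0$ the map $x\mapsto g(x\varepsilon'/K)/\varepsilon'$ is 1-Lipschitz on a cube of side $K/\varepsilon'$, and the required residual becomes $\varepsilon/\varepsilon'$. For maps defined piecewise on cubes we check the Lipschitz condition on each piece. By continuity it then holds along every segment.

## 2. Function Values and Nonadaptive Information.

In this section we show that neither adaption nor general functionals can help alone.

**Theorem 2.1:** Both $n^{\rm val}(\varepsilon)$ and $n^{\rm non}(\varepsilon)$ lie between $\frac19\,p(\lambda/2)^m$ and $2p(\lambda/2)^m$.

**Proof:** With $\ell$ from (1.4), divide $B$ into $M=\ell^m$ equal cells with centers $c_i$. Let
$$h_i(x)=(1-2\ell\|x-c_i\|)_+,\qquad R=K/(2\ell)>\varepsilon.$$
For vectors with $|u|=R$ and $|a_i|\le R$ define

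$$g=u-\sum_i a_ih_i. \tag{2.1}$$

Then $g\in G$, and $g(c_i)=0$ if $a_i=u$.

*Values.* Take $u=Rp^{-1/2}(1,\dots,1)$ and $a_i=Rp^{-1/2}s_i$ with $s_i\in\{-1,1\}^p$. If at most $p/2$ entries of $s_i$ equal $1$, then $\langle u,a_i\rangle\le0$, so $|g|\ge R$ on cell $i$.

A component value reveals at most one sign. In each cell let the first $\lfloor p/2\rfloor$ signs requested be $1$. When a further sign is requested, *close* the cell by setting all its remaining signs to $-1$.

If $n\le(M-1)p/2$, at least two cells are open at the end. Choose one whose interior does not contain $x^*$, set all its signs to $1$, and close the other open cells. The resulting $g$ belongs to $F$, agrees with all answers, and has $|g(x^*)|\ge R$. Hence $n^{\rm val}(\varepsilon)>(M-1)p/2$.

*Nonadaptive information.* Suppose $n<p\lfloor M/2\rfloor/4$. Let $I$ be a set of $\lfloor M/2\rfloor$ cells. In $(\mathbb R^p)^I$ let $\Pi$ be the orthogonal projection onto $\{a:N(\sum_{i\in I}a_ih_i)=0\}$. The trace of $\mathrm{Id}-\Pi$ is at most $n$, so some diagonal block satisfies $\operatorname{tr}(\mathrm{Id}-\Pi_{kk})<p/4$. The eigenvectors of $\Pi_{kk}$ with eigenvalues at least $1/2$ therefore span a space $E_I$ of dimension greater than $p/2$.

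For $u\in E_I$ choose $v\in E_I$ with $\Pi_{kk}v=u$. Let $a$ be the image under $\Pi$ of the vector which has $v$ in block $k$ and zeros elsewhere. Then $a_k=u$ and $|a|^2=\langle v,u\rangle\le2|u|^2$. Hence $|a_i|\le|u|$ for all $i$.

Now take two disjoint sets $I,I'$ and a vector $u\in E_I\cap E_{I'}$ with $|u|=R$. Formula (2.1) gives two members of $F$, each with the same information as the constant map $u$. At every point at least one of them equals $u$, so no output is correct for both. Thus $n^{\rm non}(\varepsilon)\ge p(M-1)/8$.

The theorem follows from (1.4) and (1.5). □

## 3. Approximation in a Weighted Mean.

Our algorithm learns directions by approximating $g$ in a weighted $L^2$ norm. Here we bound the number of functionals needed. It is essential to lose no factor $C^m$.

In this section and the next, $\kappa=2/\pi$, and $dx$ is Lebesgue measure divided by $2^m$. A cube of radius $t$ then has measure $t^m$.

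**Lemma 3.1:** Let $m\ge2$, let $D$ be an open cube, and let $\rho:\overline D\to(0,3]$ be $\kappa$-Lipschitz in the maximum norm. Put $w=\rho^{-m}$ and $W=\int_Dw\,dx$. For every $\Lambda>0$ there is an orthogonal projection $P$ in $L^2(w\,dx)$ such that

$$\operatorname{rank}P\le \kappa^mW\exp\big(6\pi\sqrt{m\Lambda}\big) \tag{3.1}$$

and, for all $f\in H^1_0(D)$,

$$\int_D|f-Pf|^2w\,dx\le\Lambda^{-1}\int_D|\nabla f|^2w\,dx. \tag{3.2}$$

**Proof:** Let $q=m/(m-1)$. The Gagliardo–Nirenberg inequality [4] for Lebesgue measure is $\|u\|_q\le\frac12\prod_i\|\partial_iu\|_1^{1/m}$, for $u\in W^{1,1}(\mathbb R^m)$. In our normalization it implies

$$\Big(\int|u|^q\,dx\Big)^{1/q}\le\frac1m\int\sum_i|\partial_iu|\,dx.$$

From now on $\|\cdot\|_s$ is the norm of $L^s(w\,dx)$. For $0\neq f\in H_0^1(D)$ let $R(f)=\|\nabla f\|_2^2/\|f\|_2^2$. Apply the inequality to $u=f^2\rho^{1-m}$. Since $\sum_i|\partial_i\rho|\le\kappa$, $\sum_i|\partial_if|\le\sqrt m\,|\nabla f|$ and $\rho\le3$, we obtain

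$$\|f\|_{2q}^2\le\kappa\|f\|_2^2+\frac6{\sqrt m}\|f\|_2\|\nabla f\|_2=\kappa\|f\|_2^2\Big(1+3\pi\sqrt{R(f)/m}\Big).$$

Hölder's inequality gives $\|f\|_2^{m+1}\le\|f\|_1\|f\|_{2q}^m$. With $A=3\pi\sqrt m$ it follows that

$$\|f\|_2^2\le\kappa^m\exp\big(A\sqrt{R(f)}\big)\,\|f\|_1^2. \tag{3.3}$$

Let $H$ be the self-adjoint operator in $L^2(w\,dx)$ of the form $\|\nabla f\|_2^2$ on $H^1_0(D)$. The weight is bounded above and away from zero, so $H$ has an orthonormal eigenbasis $\psi_j$ with eigenvalues $\mu_j\to\infty$. The form is a Dirichlet form, so $e^{-tH}$ is a contraction in $L^1(w\,dx)$, see [1, Chapter 1].

Take $f\in L^2$ with $\|f\|_1=1$. Put $f_t=e^{-tH}f$ and $v(t)=\log(\kappa^{-m}\|f_t\|_2^2)$. Then $v'=-2R(f_t)\le0$, and (3.3) gives $v\le A\sqrt{R(f_t)}$. Hence $(1/v)'\ge2/A^2$ as long as $v>0$. Therefore $v(t)\le A^2/(2t)$ for all $t>0$.

Thus the squared norm of $e^{-tH}:L^1\to L^2$ is at most $\kappa^me^{A^2/(2t)}$. By duality the same holds for $e^{-tH}:L^2\to L^\infty$, which means that
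$$\sum_je^{-2t\mu_j}\psi_j(x)^2\le\kappa^me^{A^2/(2t)}\quad\text{a.e.}$$
Integrating against $w$ we get
$$\#\{j:\mu_j\le\Lambda\}\le\kappa^mW\exp\big(2t\Lambda+A^2/(2t)\big).$$
Let $P$ project onto the span of these $\psi_j$. The choice $t=A/(2\sqrt\Lambda)$ gives (3.1), and the eigenfunction expansion gives (3.2). □

We apply $P$ to a vector valued map componentwise, at a cost of $p\operatorname{rank}P$ functionals. If $f$ is $L$-Lipschitz from the maximum norm to the Euclidean norm, averaging over signs shows that

$$\sum_i|\partial_if|^2=\operatorname*{Ave}_{s\in\{-1,1\}^m}\Big|\sum_is_i\partial_if\Big|^2\le L^2\quad\text{a.e.} \tag{3.4}$$

So no factor $m$ or $p$ enters the right side of (3.2).

## 4. An Adaptive Algorithm.

In this section we prove the upper bound. For $v\in\mathbb R^p$ let $\hat v=v/|v|$, with $\hat0=0$.

**Lemma 4.1:** Let $g$ be 1-Lipschitz with $|g|\ge1$ on the segment $[x,y]$, and let $t=\|x-y\|\le\pi/2$. Then for all $v\in\mathbb R^p$

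$$\langle g(x),\hat v\rangle\ge\cos t-6|v-g(y)|\ge1-\kappa t-6|v-g(y)|. \tag{4.1}$$

**Proof:** Outside the open unit ball, normalization is the nearest point projection onto the closed ball, so it is 1-Lipschitz. Hence $\hat g$ maps the segment to a spherical curve of length at most $t$. This gives $\langle g(x),\hat g(y)\rangle\ge|g(x)|\cos t\ge\cos t$.

Next, $|\hat v-\hat g(y)|\le2|v-g(y)|/|g(y)|$ and $|g(x)|\le(1+\pi/2)|g(y)|$. This proves the first inequality. The second follows from the concavity of the cosine on $[0,\pi/2]$. □

**Remark 4.1:** The lemma suggests a simple method. Fix $0<s<\pi/2$ and evaluate $g$ on a grid of covering radius $s$. At each point $x$ of a grid of covering radius just below $\cos s$, measure $\langle g(x),\hat g(y)\rangle$, where $y$ is the nearest point of the first grid. Near the zero some answer is less than $\cos s$, and then the segment $[x,y]$ contains a point with $|g|<1$.

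These measurements cost about $ps^{-m}+(\cos s)^{-m}$ functionals per unit of measure. We are aiming at $p\kappa^m+1$. The first term would require $s$ near $\pi/2$, and the second $s$ near $0$. □

To attain both terms we let the approximation follow the remaining candidates for a zero. Put
$$Q=[-m,m]^m,\qquad Q^+=[-m-1,m+1]^m.$$
For a finite set $U\subset Q$ and an integer $k\ge1$, let $r(x)$ be the distance from $x$ to its $k$-th nearest point of $U$ in the maximum norm. This function is 1-Lipschitz. If $\#U<k$ we set $r=\infty$.

**Lemma 4.2:** If $\bar r=\min(r,1)$ is positive on $Q^+$, then

$$\#U\le2(k-1)\int_{Q^+}\bar r^{-m}\,dx. \tag{4.2}$$

**Proof:** For $z\in U$ let $E_z=\{x:\|x-z\|<\bar r(x)\}\subset Q^+$. Every point lies in at most $k-1$ of these sets. So it suffices to show that $\int_{E_z}\bar r^{-m}dx\ge1/2$.

Write $x=z+t\theta$ with $\|\theta\|=1$. Then $dx=mt^{m-1}dt\,d\theta$ for a probability measure $d\theta$. On a fixed ray let $t_0\in(0,1]$ be the first $t$ with $\bar r(z+t\theta)=t$. For $t<t_0$ we have $t<\bar r\le2t_0-t$. The ray therefore contributes at least
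$$\int_0^1\frac{m\tau^{m-1}}{(2-\tau)^m}\,d\tau\ge\frac12\int_0^1\frac d{d\tau}\Big(\frac\tau{2-\tau}\Big)^md\tau=\frac12.\qquad\square$$

The core of the algorithm is the following test.

**Lemma 4.3:** Let $m\ge256$. There is a procedure which uses at most $e^{Cm^{3/4}}m^m(1+p\kappa^m)$ adaptive linear functionals of a 1-Lipschitz map $g:Q\to\mathbb R^p$, and which either *clears* or *flags* $Q$. If $g$ has a zero, it flags $Q$. If $|g|\ge1$ on $Q$, it clears $Q$.

**Proof:** Extend $g$ to $\mathbb R^m$ by composing it with the coordinatewise projection onto $Q$. This preserves its Lipschitz constant and its range. Define
$$D=(-m-6,m+6)^m,\qquad \Gamma=m^{-1}\mathbb Z^m\cap Q^+,\qquad \eta=m^{-1/4},$$
$$T=(1-\eta)^{-m}(m+6)^m,\qquad S=12e^{3/\eta}T,\qquad\Lambda=720/\eta^2.$$
Then $2/m<\eta\le1/4$, $\ \log\#\Gamma\le Cm\log m$, and $T\le S\le e^{Cm^{3/4}}m^m$.

*Cuts.* We keep a set $U$ of candidates, initially $\Gamma\cap Q$. A *cut* at $x$ in a direction $u$, $|u|\le1$, measures $\langle g(x),u\rangle$ and deletes all $z\in U$ with

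$$\|z-x\|<\langle g(x),u\rangle-1/m. \tag{4.3}$$

If $g(\alpha)=0$, then $\langle g(x),u\rangle\le\|x-\alpha\|$. So a candidate within $1/m$ of $\alpha$ is never deleted.

*The procedure.* First evaluate $g$ on a grid covering $Q^+$ with radius $(1-2\eta)/\kappa$. We call it the coarse grid. This takes

$$p\lceil\kappa(m+1)/(1-2\eta)\rceil^m\le e^{Cm^{3/4}}p\,(\kappa m)^m \tag{4.4}$$

functionals. Then perform phases until $U$ is empty, in which case $Q$ is cleared.

At the start of a phase set $k=\lceil\#U/S\rceil$, and keep $k$ fixed during the phase. If any cut deletes fewer than $k$ candidates, stop and flag $Q$. From the current set $U$ define $r$ as above, and let

$$\rho(y)=\min\Big\{2,\ \min_{x\in\Gamma}\big(r(x)+\kappa\|x-y\|\big)\Big\},\qquad Y=\{y:\rho(y)\le1-\eta\}. \tag{4.5}$$

The function $\rho$ is $\kappa$-Lipschitz and equals $2$ for $\|y\|\ge m+5$. During a phase $r$ and $\rho$ can only increase. A phase consists of stages $j=0,1,\dots,J$, where $J=\lceil m\log_2m\rceil$. Put $v_j=2^{-j/m}$.

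*Stage 0.* While some $x\in Q^+$ has $r(x)\le\eta$, cut at $x$ in the direction $\hat g(y)$, where $y$ is the nearest point of the coarse grid.

*Stage $j\ge1$.* Fix the weight $w=(\rho+v_j)^{-m}$, using $\rho$ as it is at the start of the stage, and write $w(E)=\int_Ew\,dx$. Let $P$ be the projection of Lemma 3.1 for this weight on $D$. Compute
$$h=g(0)+P\big(\chi\cdot(g-g(0))\big),\qquad\chi(y)=\min(1,\,m+6-\|y\|).$$
Then repeat the following three steps as long as the current set $Y$ satisfies $w(Y)>T$.

1. For $y\in Y$ let $x(y)$ be the first point of $\Gamma$, in a fixed order, which attains the inner minimum in (4.5). Give $y$ the distribution $w\,dy/w(Y)$ on $Y$. Let $\alpha_x$ be the probability that $x(y)=x$. For $\alpha_x>0$ let $u_x$ be the conditional mean of $\hat h(y)$ given $x(y)=x$. Then $|u_x|\le1$.

2. For $E\subset\{x:\alpha_x>0\}$ put
$$\Delta(E)=\sum_{x\in E}\alpha_x\big(\langle g(x),u_x\rangle-r(x)-\eta/2\big).$$
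One linear functional gives $\Delta(E)$. Start with $E=\{x:\alpha_x>0\}$ and bisect: keep the first half if its $\Delta$ is nonnegative, and otherwise keep the second half. Continue until one point $x$ remains.

3. Cut at $x$ in the direction $u_x$.

*The cost.* Let $g$ be arbitrary. We claim that after every completed stage $j$

$$\int_D(\rho+v_j)^{-m}dx\le2T. \tag{4.6}$$

For $j=0$ this holds because $v_0=1$. Suppose it holds for $j-1$. Since $\rho+v_j\ge2^{-1/m}(\rho+v_{j-1})$, the weight of stage $j$ satisfies

$$w(D)\le4T. \tag{4.7}$$

At the end of the stage the integrand in (4.6) is at most $w$ on $Y$, and $w(Y)\le T$. Outside $Y$ it is at most $(1-\eta)^{-m}$. This proves (4.6).

At the end of a phase $r>\eta$ on $Q^+$, by stage 0. Also $\rho\le r+2/m$ on $Q^+$, and $v_J\le1/m$. Hence $\rho+v_J\le r\,(1+3/(m\eta))$ on $Q^+$. By (4.6),
$$\int_{Q^+}\bar r^{-m}dx\le2e^{3/\eta}T+(m+1)^m\le S/4.$$
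Lemma 4.2 now gives $\#U\le(k-1)S/2$. This is less than half the size of $U$ at the start of the phase. So there are at most $Cm\log m$ phases.

A phase makes at most $S+1$ cuts, and each uses at most $Cm\log m$ functionals, including the bisection. By (3.1) and (4.7), each of its $J$ maps $h$ costs at most
$$p+4p\,\kappa^mT\exp\big(6\pi\sqrt{m\Lambda}\big)\le e^{Cm^{3/4}}p\,(\kappa m)^m$$
functionals. With (4.4) this proves the bound on the cost.

*Correctness.* If $g$ has a zero in $Q$, then $U$ never becomes empty. Since the procedure terminates, it flags $Q$.

Suppose $|g|\ge1$. We must show that every cut deletes at least $k$ candidates. By (4.3) and $\eta/2>1/m$, it suffices that its answer be at least $r(x)+\eta/2$. In stage 0 the answer is at least $2\eta$ by Lemma 4.1, while $r(x)\le\eta$.

Consider a stage $j\ge1$, and put $f=\chi\cdot(g-g(0))$. This map vanishes on $\partial D$. It is 1-Lipschitz where $\|y\|\le m+5$. On the rest of $D$ it is $(m+1)$-Lipschitz, because $|g-g(0)|\le m$, and there $w\le2^{-m}$. By (3.4) and (4.7),
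$$\int_D\sum_i|\partial_if|^2w\,dx\le4T+(m+1)^22^{-m}(m+6)^m\le5T.$$
Since $\chi=1$ on $Y$, (3.2) gives $\int_Y|g-h|^2w\,dx\le5T/\Lambda$. Whenever $w(Y)>T$, the distribution in step 1 therefore satisfies

$$\mathbb E\,|g(y)-h(y)|\le\sqrt{5/\Lambda}=\eta/12. \tag{4.8}$$

For $y\in Y$ and $x=x(y)$ we have $r(x)+\kappa\|x-y\|\le1-\eta$. In particular $\|x-y\|\le\pi/2$, and Lemma 4.1 yields
$$\langle g(x),\hat h(y)\rangle\ge r(x)+\eta-6|g(y)-h(y)|.$$
Taking means and using (4.8), we see that the bisection starts from a set with $\Delta\ge0$. Since $\Delta$ is additive, every retained set has $\Delta\ge0$. The final point thus satisfies $\langle g(x),u_x\rangle\ge r(x)+\eta/2$. □

**Theorem 4.1:** For all $m,p\ge1$ and $\lambda\ge40m^2$,

$$n(\varepsilon)\le e^{Cm^{3/4}}\big[(\lambda/2)^m+p(\lambda/\pi)^m\big]. \tag{4.9}$$

**Proof:** For $m<256$ this follows from (1.5) with a suitable $C$. For $m\ge256$ rescale with $\varepsilon'=\varepsilon/(1+1/m)$. The domain now has side $\lambda(1+1/m)$. By (1.3) it is the union of at most $3(\lambda/2m)^m$ cubes of radius $m$.

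Apply Lemma 4.3 to these cubes in turn until one is flagged. This happens at the latest for a cube containing a zero. A flagged cube contains a point with $|g|<1$.

Evaluate $g$ on a grid of $m^{2m}$ points which covers this cube with radius $1/m$. One of them has residual at most $1+1/m$, as required. This last step costs $pm^{2m}\le p(\lambda/\pi)^m$ functionals. Adding the costs gives (4.9). □

## 5. Lower Bounds for General Information Operators.

In this section put $\delta=1/(m+1)$ and rescale with $\varepsilon'=\varepsilon/(1-\delta)$. The maps are 1-Lipschitz on a cube of side $\lambda(1-\delta)$, and the required residual is $1-\delta$.

We place in this cube $M=\lfloor\lambda(1-\delta)/(2a)\rfloor^m$ *cells* of radius $a$ with disjoint interiors. For the Euclidean problem we take $a=\pi/2+\delta$, and for the maximum norm problem $a=1+2\delta$. By (1.3), $M\ge4$ and, respectively,

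$$c(\lambda/\pi)^m\le M\le(\lambda/\pi)^m,\qquad c(\lambda/2)^m\le M\le(\lambda/2)^m. \tag{5.1}$$

The *core* of a cell is the concentric cube of radius $\delta$. Fix a pair $(N,\varphi)$ of minimal cardinality $n$ which solves the problem, and put $\nu=n/M$. By (1.5), $\nu\ge1/2$.

The first lemma applies the kernel argument of [10] on a small scale. It shows that an adversary need not keep an exact zero. It holds for either norm on $\mathbb R^p$.

**Lemma 5.1:** Let $\beta\ge1$ and $\sigma=\sqrt{\beta\nu/p}$. Suppose that a 1-Lipschitz map $g_0$ has norm greater than $1-\delta$ at $x^*=\varphi(N(g_0))$. Suppose also that on each of at least $M/2$ cores, $g_0$ is a constant of norm at most $\sigma$. Then

$$\nu\ge\frac{\delta^2}{64\beta}\,p^{m/(m+2)}. \tag{5.2}$$

**Proof:** At least $M/4$ of these cores do not contain $x^*$. In each of them place $\lfloor\delta/\sigma\rfloor^m$ cubes of radius $\sigma$ with disjoint interiors. To such a cube with center $z$ assign the 1-Lipschitz tent
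$$s_z(x)=g_0(z)\,(1-\|x-z\|/\sigma)_+.$$

Suppose there are more than $n$ tents. Then there are coefficients $a_z$, not all zero, such that $\sum a_zs_z$ is annihilated by the $n$ functionals used for $g_0$. Scale them so that all $|a_z|\le1$ and some $a_z=1$. The map $g_0-\sum a_zs_z$ is 1-Lipschitz and has a zero. It has the same information as $g_0$ and the same value at $x^*$. This contradicts the correctness of $(N,\varphi)$.

Hence $\lfloor\delta/\sigma\rfloor\le(4\nu)^{1/m}$, and so $\delta\le2\sigma(4\nu)^{1/m}$. Squaring gives $\delta^2p\le64\beta\nu^{(m+2)/m}$, which implies (5.2). □

The second lemma replaces an input by a short one with the same information. It needs no measurability of the adaptive rule.

**Lemma 5.2:** Let $\Omega$ be a bounded Borel set in a Euclidean space, with standard Gaussian measure $\gamma(\Omega)>0$. For any adaptive sequence of $s$ real affine measurements there exist $b\in\Omega$ and $b^*\in\overline{\operatorname{conv}}\,\Omega$ which give the same answers and satisfy

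$$|b^*|^2\le4\log(1/\gamma(\Omega))+2s. \tag{5.3}$$

**Proof:** For an affine subspace $A$ let $o(A)$ be its point nearest to the origin. Let $\gamma_A$ be the standard Gaussian measure on $A$ centered at $o(A)$, and put
$$\Phi(A)=|o(A)|^2+4\log\big(1/\gamma_A(\Omega)\big).$$
We choose the answers one at a time. Let $A$ be the set of vectors consistent with the answers so far. If the next measurement is constant on $A$, we give that value.

Otherwise its level sets in $A$ are $A_y=\{b\in A:\langle b-o(A),e\rangle=y\}$, for a unit vector $e$ parallel to $A$. We have $|o(A_y)|^2=|o(A)|^2+y^2$. For a standard normal $y$, the mean of $\gamma_{A_y}(\Omega)$ is $\gamma_A(\Omega)$, and the mean of $e^{y^2/4}$ is $\sqrt2$. Hence some $y$ satisfies
$$\gamma_{A_y}(\Omega)\ge\gamma_A(\Omega)\,e^{y^2/4}/\sqrt2.$$
Give the corresponding answer. Then $\Phi$ increases by at most $2\log2<2$.

For the final $A$, let $b$ be any point of $\Omega\cap A$, and let $b^*$ be the barycenter of $\gamma_A$ restricted to $\Omega$. Put $\theta=b^*-o(A)$. Jensen's inequality for the function $\exp\langle\theta,\cdot-o(A)\rangle$ gives $e^{|\theta|^2}\le e^{|\theta|^2/2}/\gamma_A(\Omega)$. Therefore $|b^*|^2=|o(A)|^2+|\theta|^2\le\Phi(A)$, and (5.3) follows. □

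**Theorem 5.1:** For all $m,p\ge1$ and $\lambda\ge40m^2$,

$$n(\varepsilon)\ge c\,m^{-2}\,p^{m/(m+2)}(\lambda/\pi)^m. \tag{5.4}$$

**Proof:** By (1.5) we may assume $p\ge2$. We first show that $n\ge p$. Let $x_0$ be the output for the zero map, and choose $z$ in the domain with $\|z-x_0\|>1$. If $n<p$, the functionals used for the zero map annihilate $x\mapsto\|x-z\|u$ for some unit vector $u$. The output $x_0$ is wrong for this map.

Let $d=p-1$. For $b=(b_1,\dots,b_M)\in(\mathbb R^d)^M$ define, on cell $i$,

$$g_b(x)=\big(\cos t(x),\ b_i\sin t(x)\big),\qquad t(x)=\min\{\pi/2,\ \operatorname{dist}(x,\text{boundary of cell }i)\}. \tag{5.5}$$

Outside the cells let $g_b=(1,0)$. The map $g_b$ depends affinely on $b$ and equals $(0,b_i)$ on core $i$. If all $|b_i|\le1$, it is 1-Lipschitz and $|g_b|\ge\min_i|b_i|$.

Let $\xi$ be a standard Gaussian vector in $\mathbb R^d$. By the Paley–Zygmund and Markov inequalities, $\sqrt d/2<|\xi|\le4\sqrt d$ with probability at least $3/16-1/16$. This range is covered by at most $4/\delta$ intervals $((1-\delta)R,R]$ with $R\ge\sqrt d/2$. Fix one which has probability at least $\delta/32$. Then the set
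$$\Omega=\{Rb:\ 1-\delta<|b_i|\le1\text{ for all }i\}$$
has Gaussian measure at least $(\delta/32)^M$.

Append to $N$ the $p$ components of $g(x^*)$. Apply Lemma 5.2 to these $n+p\le2n$ measurements of $g_b$, viewed as affine functions of $Rb$. We obtain $b$ and $b^*$ with the same answers, such that $1-\delta<|b_i|\le1$ and $|b_i^*|\le1$ for all $i$, and

$$\sum_i|b^*_i|^2\le\frac8p\big(4M\log(32/\delta)+4n\big)\le\frac{CM\nu}p. \tag{5.6}$$

The last step uses $\nu\ge\frac12(\pi/2)^m\ge c\log(32/\delta)$, which follows from (1.5) and (5.1).

The maps $g_b$ and $g_{b^*}$ lead to the same $x^*$, and $|g_{b^*}(x^*)|=|g_b(x^*)|>1-\delta$. By (5.6), at least half of the blocks satisfy $|b_i^*|^2\le\beta\nu/p$ with an absolute constant $\beta\geq1$. Lemma 5.1 for $g_0=g_{b^*}$, together with (5.1), proves (5.4). □

We now turn to the maximum norm. Here the vector $(1,\dots,1)$ can be joined to a coordinate vector by a path of length one on the unit sphere. So the cells can have radius close to $1$ instead of $\pi/2$.

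**Theorem 5.2:** For all $m,p\ge1$ and $\lambda\ge40m^2$, with $\mathcal L=\log(p\lambda^m)$,

$$n_\infty(\varepsilon)\ge c\,m^{-2}\mathcal L^{-3}\,p^{m/(m+2)}(\lambda/2)^m. \tag{5.7}$$

**Proof:** Let $\mathbf 1=(1,\dots,1)$. For $b\in(\mathbb R^p)^M$ define, on cell $i$,
$$g_b=(1-\tau)\mathbf 1+\tau b_i,\qquad\tau(x)=\min\{1,\ \operatorname{dist}(x,\text{boundary of cell }i)/(1+\delta)\}.$$
Outside the cells let $g_b=\mathbf 1$. This map equals $b_i$ on core $i$. It is 1-Lipschitz if all entries of $b$ lie in $[-\delta,1+\delta]$. If some entry of $b_i$ exceeds $1-\delta$, then $\|g_b\|>1-\delta$ on cell $i$.

Each measurement of $g_b$ is an affine function of $b$. Let $P_t$ be the orthogonal projection in $\mathbb R^{pM}$ onto the span of the linear parts of the first $t$ measurements. Let $e_{ij}$ be the coordinate vectors. The *load* of cell $i$ at time $t$ is $\sum_j|P_te_{ij}|^2$. The loads do not decrease, and their sum is at most $n$.

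We start with $b=0$ and always answer according to the current $b$. If measurement $t$ is the first to raise the load of a cell above $4\nu$, we *close* that cell before answering, using $P=P_{t-1}$. At the end we also close a cell containing $x^*$, using $P=P_n$, if there is one and it is still open. At most $M/4+1\le M/2$ cells are closed.

Cell $i$ is closed as follows. Its load with respect to $P$ is at most $4\nu$, so the set $J=\{j:|Pe_{ij}|^2\le8\nu/p\}$ has at least $p/2$ elements. Let $\bar e_i$ be the mean of the $e_{ij}$ over $j\in J$. Choose $j\in J$ uniformly at random and add $(\mathrm{Id}-P)(e_{ij}-\bar e_i)$ to $b$. This preserves all earlier answers. The final vector has the form

$$b=\sum_{i\text{ closed}}(e_{ij_i}-\bar e_i)-z,\qquad z=\sum_{i\text{ closed}}P_{t_i}(e_{ij_i}-\bar e_i). \tag{5.8}$$

Fix a coordinate vector $e$. The terms of $\langle z,e\rangle$, taken in the order of closing, are martingale differences bounded by $H=2\sqrt{8\nu/p}$. The sum of their conditional variances is at most $\frac2p\sum_i|(P_{t_i}e)_i|^2$, where the outer subscript denotes block $i$.

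We bound this sum by the dyadic device of Rademacher and Menshov. Let $s=\lceil\log_2n\rceil$, and put $P_t=P_n$ for $t>n$. For a dyadic interval $I=(t',t'']\subset(0,2^s]$ with integer endpoints let $P_I=P_{t''}-P_{t'}$. Every $P_t$ is a sum of at most $s+1$ distinct $P_I$. The $P_I$ belonging to intervals of one length are mutually orthogonal. Hence, for every outcome,
$$\sum_i|(P_{t_i}e)_i|^2\le(s+1)\sum_I\sum_i|(P_Ie)_i|^2\le(s+1)^2.$$
By (1.5), $s+1\le C\mathcal L$. So the conditional variances sum to at most $V=C\mathcal L^2\nu/p$.

Freedman's inequality [3] gives
$$\Pr\{|\langle z,e\rangle|\ge y\}\le2\exp\big(-y^2/(2V+2Hy)\big).$$
There are $pM\le e^{\mathcal L}$ coordinates. Thus some outcome has $\|z\|\le C\mathcal L^{3/2}\sqrt{\nu/p}$. For this outcome $\|z\|+2/p\le\sigma=\sqrt{\beta\nu/p}$, with $\beta=C\mathcal L^3\ge1$.

If $\sigma\ge\delta$, then (5.2) holds at once. If $\sigma<\delta$, then (5.8) shows that $g_b$ is 1-Lipschitz, that $\|g_b(x^*)\|>1-\delta$, and that $\|b_i\|\le\sigma$ for every open cell. Then Lemma 5.1 gives (5.2). In both cases (5.7) follows from (5.1). □

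## 6. Complexity of the Problem.

We can now answer the question of the introduction. If $\log p\le m^{7/4}$, then $m^2p^{2/(m+2)}\le e^{Cm^{3/4}}$. So Theorem 4.1 is matched by Theorem 5.1 and (1.5). Together with Theorems 2.1 and 5.2 this proves the following.

**Theorem 6.1:** Let $0<\varepsilon\le K/(40m^2)$. All implied constants below are absolute.

(i) If $\log p\le m^{7/4}$, then
$$n(\varepsilon)=e^{O(m^{3/4})}\left[\Big(\frac K{2\varepsilon}\Big)^m+p\Big(\frac K{\pi\varepsilon}\Big)^m\right],$$
where the exponent $O(m^{3/4})$ may have either sign. The upper bound holds for all $p$.

(ii) In the same range, both $n^{\rm non}(\varepsilon)/n(\varepsilon)$ and $n^{\rm val}(\varepsilon)/n(\varepsilon)$ equal
$$e^{O(m^{3/4})}\min\{p,(\pi/2)^m\}.$$

(iii) For the maximum norm on $\mathbb R^p$ and every $p$, evaluation on a grid is optimal among all adaptive linear information operators within the factor $Cm^2p^{2/(m+2)}\log^3(p\lambda^m)$. □

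The threshold is easiest to see after taking $m$-th roots.

**Corollary 6.1:** Fix $q\ge1$ and let $p=\lceil q^m\rceil$. Then, uniformly in $\lambda\ge40m^2$,
$$\lim_{m\to\infty}\frac{n(\varepsilon)^{1/m}}\lambda=\max\Big\{\frac12,\frac q\pi\Big\},\qquad
\lim_{m\to\infty}\frac{n^{\rm non}(\varepsilon)^{1/m}}\lambda=\lim_{m\to\infty}\frac{n^{\rm val}(\varepsilon)^{1/m}}\lambda=\frac q2.\qquad\square$$

Part (ii) does not conflict with the classical results that adaption gives no essential gain for linear problems on convex symmetric classes, see [2] and [13]. The class $F$ is not convex, and the problem is not linear. For this same class with $p=1$, however, adaption gives no essential gain [10].

## 7. Final Remarks.

We have counted information only. The algorithm of Section 4 uses eigenfunctions of weighted Laplacians, and we make no claim about its arithmetic cost. The constant in $e^{Cm^{3/4}}$ is large, so Theorem 4.1 improves on the grid only in very high dimension. It is open whether this factor can be replaced by a polynomial in $m$.

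For fixed $m$ and $p\to\infty$ our bounds do not match. The coefficient of $(\lambda/\pi)^m$ is of order $p$ in Theorem 4.1 and of order $p^{m/(m+2)}$ in Theorem 5.1. We do not know the right order when $\varepsilon$ tends to zero first.

The method of Remark 4.1 uses only functionals $\langle g(x),u\rangle$, while Lemma 4.3 also uses weighted integrals and sums over many points. It would be interesting to know whether (0.3) can be attained with functionals of the first kind alone.

Finally, the constants $\pi/2$ and $1$ for our two norms are lengths of paths on the unit sphere. We ask which path length governs the threshold for the $\ell_q$ residual, $1\le q<\infty$, $q\ne2$.
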